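\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\real}{\mathbb{R}}
\newcommand{\OF}{\mathsf{F}}
\newcommand{\ON}{\mathsf{N}}
\newcommand{\OT}{\mathsf{T}}
\newcommand{\OY}{\mathsf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}

\title{\LARGE\bf Interval Reachability of Implicit Neural Networks\\ from a Single One-Sided Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the interval reachability theorem of Davydov, Jafarpour, Abate, Bullo, and Coogan for implicit neural networks (INNs). The theorem states that, under a weighted $\ell_\infty$ condition on the weights, the averaged iterations of an INN and of its embedded network are contracting, and the embedded network yields an inclusion function. Existing proofs treat contraction and inclusion by separate arguments. We obtain both from one three-line estimate: each step shrinks, by a fixed factor, the amount by which one box protrudes from another. The hypotheses, the range of step sizes, and the contraction factor are unchanged, and the only outside result used is Banach's fixed-point theorem. The same estimate also gives the comparison with interval bound propagation.
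\end{abstract}

\section{Introduction}

An implicit neural network (INN) defines its hidden state as the solution of a fixed-point equation~\cite{BKK,EGTAT}. To certify its robustness, one has to show that (i) the equation has a unique solution, (ii) an iteration computes this solution, and (iii) the output stays in a computable set when the input ranges over a box. The main theorem of Davydov, Jafarpour, Abate, Bullo, and Coogan~\cite[Theorem V.1]{DJABC} settles all three points under one matrix measure condition, by means of an embedded network of twice the dimension.

\paragraph*{Problem statement and motivation}
Our goal is to prove this theorem in full with as little machinery as possible. The two proofs known to us, in~\cite{DJABC} and in its precursor~\cite[Theorem 1]{JADBC}, are closely related; the later survey~\cite{JDABC} refers to the second. The proof in~\cite{DJABC} has three stages. First, increments of the activation are represented by a diagonal matrix of slopes, and the embedded iteration is shown to contract using two lemmas on matrix measures~\cite[Lemmas 7(i) and 8(i)]{JDPB}. Second, the argument is repeated for the original network. Third, the fixed points are compared by an induction along coupled trajectories, with another slope matrix and a passage to the limit. Averaged iterations have since been studied through non-Euclidean monotone operators~\cite{DJPB} and enriched contractions~\cite{DGF}. These theories offer other routes to convergence, after which the third stage remains to be done.

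The idea we use comes from the theory of order-preserving maps. Blackwell~\cite{B} showed that an order-preserving map which discounts constant shifts is a contraction in the supremum norm. Crandall and Tartar~\cite{CT} and Gunawardena and Keane~\cite[Proposition 1.1]{GK} expressed order preservation and nonexpansiveness together by a one-sided inequality. For averaged iterations, Deplano, Grammatico, and Franceschelli~\cite[Theorem 3]{DGF} give a Blackwell-type criterion, proved with Jacobians.

\paragraph*{Contributions}
In this letter, we verify a one-sided inequality of this kind for the embedded network, directly from the scalar slope condition on the activation. Applied in both directions, the inequality gives contraction. Applied at two fixed points, it gives inclusion. The original network is the special case of a box with one point. The proof needs no slope matrices, no derivatives, no property of the matrix measure beyond its formula, and no comparison of trajectories. Lastly, we use the same inequality to recover the comparison with interval bound propagation (IBP) in~\cite[Theorem VI.2]{DJABC}.

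\section{Mathematical Preliminary}

Inequalities, maxima, and absolute values of vectors and matrices are taken entrywise. We write $[A]^+=\max\{A,0\}$ and $[A]^-=\min\{A,0\}$. For a square matrix $A$, let $\lfloor A\rfloor^{\mathrm{Mzl}}$ be $[A]^-$ with its diagonal set to zero, and let $\lceil A\rceil^{\mathrm{Mzl}}=A-\lfloor A\rfloor^{\mathrm{Mzl}}$. For $\eta\in\real^n_{>0}$, set
\begin{align*}
\|z\|_{\infty,[\eta]^{-1}}&=\max_i |z_i|/\eta_i,\\
\mu_{\infty,[\eta]^{-1}}(A)&=\max_i\Big(A_{ii}+\sum_{j\ne i}\frac{\eta_j}{\eta_i}|A_{ij}|\Big).
\end{align*}
The norm $\|\cdot\|_{\infty,I_2\otimes[\eta]^{-1}}$ on $\real^{2n}$ is defined in the same way with weights $(\eta,\eta)$. We abbreviate both norms to $\|\cdot\|$.

A map $g:\real^m\to\real^m$ is a \emph{$\lambda$-contraction} if $0\le\lambda<1$ and $\|g(z)-g(w)\|\le\lambda\|z-w\|$ for all $z,w$. Banach's theorem states that such a map has exactly one fixed point, and that its iterates converge to this point from every initial condition.

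\section{Inclusion Functions}

Bold letters denote pairs of vectors, such as $\bz=(\underline z,\overline z)$. We do not require $\underline z\le\overline z$, since contraction is to be proved on all of $\real^{2n}$. Write
\begin{equation*}
\bz\sqsubseteq\bw\quad\text{if}\quad \underline w\le\underline z\ \text{ and }\ \overline z\le\overline w .
\end{equation*}
For nonempty boxes this is set inclusion; up to reversal, it is the southeast order of mixed monotone systems theory~\cite{C}. In this notation, the definition used in~\cite{DJABC} reads as follows.

\begin{definition}[Inclusion function]\label{def:inc}
Let $\mathcal T^r$ be the set of pairs $(\underline x,\overline x)\in\real^{2r}$ with $\underline x\le\overline x$. A map $\OF:\mathcal T^r\to\real^{2q}$ is an \emph{inclusion function} for $f:\real^r\to\real^q$ if, whenever $\underline x\le x\le\overline x$,
\begin{equation*}
(f(x),f(x))=\OF(x,x)\sqsubseteq\OF(\underline x,\overline x).
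\end{equation*}
\end{definition}

Given $\eta\in\real^n_{>0}$, the \emph{excess} $e(\bz,\bw)$ of $\bz\in\real^{2n}$ over $\bw\in\real^{2n}$ is the least $t\ge0$ such that
\begin{equation*}
\overline z-\overline w\le t\eta\quad\text{and}\quad\underline w-\underline z\le t\eta .
\end{equation*}
For nonempty boxes, this is the familiar one-sided Hausdorff distance. Directly from its definition, the excess determines both the norm and the order:
\begin{align}
\|\bz-\bw\|&=\max\{e(\bz,\bw),\,e(\bw,\bz)\},\label{eq:norm}\\
\bz\sqsubseteq\bw&\iff e(\bz,\bw)=0.\label{eq:order}
\end{align}

\section{Implicit Neural Networks}

An INN with input $x\in\real^r$, state $z\in\real^n$, and output $y\in\real^q$ has the form
\begin{equation}\label{eq:INN}
z=\ON(z,x):=\sigma(Wz+Ux+b),\qquad y=Cz+c,
\end{equation}
with matrices $W,U,C$ and vectors $b,c$ of compatible sizes. When the equation has a unique solution $z^*(x)$ for each $x$, the \emph{input-output map} is $f(x)=Cz^*(x)+c$.

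The activation $\sigma$ acts on coordinate $i$ by a function $\sigma_i:\real\to\real$ whose difference quotients lie in $[0,1]$. Thus $\sigma_i(s)-\sigma_i(s')$ is at most $0$ if $s\le s'$, and at most $s-s'$ otherwise. In vector form,
\begin{equation}\label{eq:slope}
\sigma(p)-\sigma(p')\le\max\{0,\,p-p'\},\qquad p,p'\in\real^n .
\end{equation}

\section{Reachability Analysis of Implicit Neural Networks}

In this section, we state and prove the main theorem of~\cite{DJABC}. Following~\cite{JADBC,DJABC}, set
\begin{multline*}
\ON^{\mathrm E}(\underline z,\overline z,\underline x,\overline x)
=\sigma\big(\lceil W\rceil^{\mathrm{Mzl}}\underline z+\lfloor W\rfloor^{\mathrm{Mzl}}\overline z\\
+[U]^+\underline x+[U]^-\overline x+b\big).
\end{multline*}
The \emph{embedded INN} with input $\bx=(\underline x,\overline x)$ consists of the equations
\begin{equation}\label{eq:emb}
\underline z=\ON^{\mathrm E}(\underline z,\overline z,\underline x,\overline x),\qquad
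\overline z=\ON^{\mathrm E}(\overline z,\underline z,\overline x,\underline x)
\end{equation}
and the output
\begin{equation*}
\OY(\bz)=\begin{bmatrix}[C]^+\underline z+[C]^-\overline z+c\\ {}[C]^+\overline z+[C]^-\underline z+c\end{bmatrix}.
\end{equation*}
For a step size $\alpha$, the averaged maps of the two networks are $\ON_\alpha(z,x)=(1-\alpha)z+\alpha\ON(z,x)$ and
\begin{equation*}
\OT_\bx(\bz)=\begin{bmatrix}\underline{\OT}_\bx(\bz)\\ \overline{\OT}_\bx(\bz)\end{bmatrix}
=\begin{bmatrix}(1-\alpha)\underline z+\alpha\ON^{\mathrm E}(\underline z,\overline z,\underline x,\overline x)\\
(1-\alpha)\overline z+\alpha\ON^{\mathrm E}(\overline z,\underline z,\overline x,\underline x)\end{bmatrix}.
\end{equation*}

\begin{theorem}[Contraction and inclusion]\label{thm:main}
Let $\eta\in\real^n_{>0}$ satisfy $\mu_{\infty,[\eta]^{-1}}(W)<1$, and let
\begin{equation*}
0<\alpha\le\alpha^*:=\big(1-\min_i[W_{ii}]^-\big)^{-1}.
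\end{equation*}
Put $\gamma=\max\{0,\mu_{\infty,[\eta]^{-1}}(W)\}$ and $\lambda=1-\alpha+\alpha\gamma\in[0,1)$. Then, for all $\underline x\le x\le\overline x$:
\begin{enumerate}
\item\label{p1} $\OT_\bx$ is a $\lambda$-contraction on $\real^{2n}$ for $\|\cdot\|_{\infty,I_2\otimes[\eta]^{-1}}$, and its iterates converge to the unique solution $\bz^*(\bx)=(\underline z^*,\overline z^*)$ of~\eqref{eq:emb};
\item\label{p2} $\ON_\alpha(\cdot,x)$ is a $\lambda$-contraction on $\real^n$ for $\|\cdot\|_{\infty,[\eta]^{-1}}$, its iterates converge to the unique solution $z^*$ of~\eqref{eq:INN}, and $\underline z^*\le z^*\le\overline z^*$;
\item\label{p3} $\OF^{\ON}(\bx):=\OY(\bz^*(\bx))$ defines an inclusion function for the input-output map $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $P=\lceil W\rceil^{\mathrm{Mzl}}$ and $Q=-\lfloor W\rfloor^{\mathrm{Mzl}}$, so that $W=P-Q$. The hypotheses give $\alpha\le1$ and
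\begin{equation}\label{eq:signs}
Q\ge0,\quad (1-\alpha)I+\alpha P\ge0,\quad (P+Q)\eta\le\gamma\eta .
\end{equation}
The second inequality holds because $P$ is nonnegative off the diagonal and $\alpha(1-W_{ii})\le1$. The third holds because $P+Q$ has entries $W_{ii}$ on the diagonal and $|W_{ij}|$ elsewhere.

We claim that, for all $\bz,\bw\in\real^{2n}$ and all inputs $\bx\sqsubseteq\bu$,
\begin{equation}\label{eq:key}
e\big(\OT_\bx(\bz),\OT_\bu(\bw)\big)\le\lambda\,e(\bz,\bw).
\end{equation}
Let $t=e(\bz,\bw)$, so that $v:=\overline z-\overline w$ and $v':=\underline w-\underline z$ are both at most $t\eta$. The argument of $\sigma$ in $\overline{\OT}_\bx(\bz)$ minus that in $\overline{\OT}_\bu(\bw)$ is
\begin{equation*}
Pv+Qv'+[U]^+(\overline x-\overline u)+[U]^-(\underline x-\underline u)\le Pv+Qv'.
\end{equation*}
Hence, by~\eqref{eq:slope} and then~\eqref{eq:signs},
\begin{align*}
&\overline{\OT}_\bx(\bz)-\overline{\OT}_\bu(\bw)\le(1-\alpha)v+\alpha\max\{0,\,Pv+Qv'\}\\
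&\quad=\max\big\{(1-\alpha)v,\ \big((1-\alpha)I+\alpha P\big)v+\alpha Qv'\big\}\\
&\quad\le t\max\big\{(1-\alpha)\eta,\ (1-\alpha)\eta+\alpha(P+Q)\eta\big\}\le\lambda t\eta .
\end{align*}
For $\underline{\OT}_\bu(\bw)-\underline{\OT}_\bx(\bz)$, the difference of the arguments is at most $Pv'+Qv$, so the same lines apply with $v$ and $v'$ exchanged. This proves~\eqref{eq:key}.

Regarding part~\ref{p1}, take $\bu=\bx$ and apply~\eqref{eq:key} to $(\bz,\bw)$ and to $(\bw,\bz)$. By~\eqref{eq:norm}, $\OT_\bx$ is a $\lambda$-contraction, so Banach's theorem applies. As $\alpha>0$, the fixed points of $\OT_\bx$ are exactly the solutions of~\eqref{eq:emb}.

Regarding part~\ref{p2}, we have $\|(z,z)\|=\|z\|$ and
\begin{equation*}
\OT_{(x,x)}(z,z)=\big(\ON_\alpha(z,x),\ON_\alpha(z,x)\big).
\end{equation*}
So $\ON_\alpha(\cdot,x)$ is a $\lambda$-contraction by part~\ref{p1}, its iterates converge to the unique solution $z^*$ of~\eqref{eq:INN}, and $\bz^*(x,x)=(z^*,z^*)$. Now apply~\eqref{eq:key} to the inputs $(x,x)\sqsubseteq\bx$ at their fixed points:
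\begin{equation*}
e\big((z^*,z^*),\bz^*(\bx)\big)\le\lambda\,e\big((z^*,z^*),\bz^*(\bx)\big).
\end{equation*}
Since $\lambda<1$, this excess is zero. By~\eqref{eq:order}, $\underline z^*\le z^*\le\overline z^*$.

Regarding part~\ref{p3}, the map $\OY$ preserves $\sqsubseteq$ because $[C]^+\ge0\ge[C]^-$. Therefore, by part~\ref{p2},
\begin{equation*}
(f(x),f(x))=\OY(z^*,z^*)=\OF^{\ON}(x,x)\sqsubseteq\OF^{\ON}(\bx),
\end{equation*}
as Definition~\ref{def:inc} requires.
\end{proof}

\begin{remark}[Comparison with the earlier proof]\label{rem:proof}\
\begin{enumerate}
\item The decisive step is to move $(1-\alpha)v$ inside the maximum before bounding $v$. This term absorbs the negative diagonal entries of $P$, after which all coefficients are nonnegative. A version of the second inequality in~\eqref{eq:signs}, containing a slope matrix, appears in the induction step of~\cite{DJABC}. There it serves to order trajectories. Here it also yields the contraction, with the factor $\lambda$ obtained in~\cite{DJABC}.
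\item Applying~\eqref{eq:key} at the fixed points of any two nested boxes $\bx\sqsubseteq\bu$ gives $\OF^{\ON}(\bx)\sqsubseteq\OF^{\ON}(\bu)$, which is more than Definition~\ref{def:inc} asks for.
\item\label{r3} The proof applies unchanged to the embedding map $\sigma(P\underline z-Q\overline z+[U]^+\underline x+[U]^-\overline x+b)$ for any splitting $W=P-Q$ that satisfies~\eqref{eq:signs} with $\alpha\in(0,1]$ and $\gamma\in[0,1)$.
\end{enumerate}
\end{remark}

\section{Feedforward vs.\ Implicit Neural Networks}

In this section, we deduce~\cite[Theorem VI.2]{DJABC} from the same estimate. A weight-tied feedforward network has layers $z^{k+1}=\ON(z^k,x)$. For this network, IBP~\cite{G,WK} is the recursion
\begin{equation}\label{eq:IBP}
\begin{aligned}
\underline w^{k+1}&=\sigma([W]^+\underline w^k+[W]^-\overline w^k+\underline a),\\
\overline w^{k+1}&=\sigma([W]^+\overline w^k+[W]^-\underline w^k+\overline a),
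\end{aligned}
\end{equation}
where $\underline a=[U]^+\underline x+[U]^-\overline x+b$ and $\overline a=[U]^+\overline x+[U]^-\underline x+b$.

Assume that the spectral radius satisfies $\rho(|W|)<1$, and choose $\eta\in\real^n_{>0}$ and $\beta\in[0,1)$ with $|W|\eta\le\beta\eta$. A positive Perron eigenvector, as used in~\cite{DJABC}, is one choice when it exists. In every case one may take $\eta=\sum_{k\ge0}|W|^k\mathbf 1$, where $\mathbf 1$ is the all-ones vector, because then $|W|\eta=\eta-\mathbf 1$.

\begin{theorem}[Comparison with IBP]\label{thm:IBP}
Under this assumption, for all $\underline x\le x\le\overline x$ and all initial conditions:
\begin{enumerate}
\item\label{q1} the recursion~\eqref{eq:IBP} converges to its unique fixed point $\bw^*=(\underline w^*,\overline w^*)$, and $\underline w^*\le\overline w^*$;
\item\label{q2} the layers $z^k$ converge to a point of the box $[\underline w^*,\overline w^*]$;
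\item\label{q3} $\mu_{\infty,[\eta]^{-1}}(W)<1$;
\item\label{q4} $\OF^{\ON}(\bx)\sqsubseteq\OY(\bw^*)$, that is, the output box of the embedded INN lies in the limiting output box of IBP.
\end{enumerate}
\end{theorem}

\begin{proof}
Regarding parts~\ref{q1} and~\ref{q2}, the splitting $P=[W]^+$, $Q=-[W]^-$ satisfies~\eqref{eq:signs} with $\alpha=1$ and $\gamma=\beta$. Its two averaged iterations are~\eqref{eq:IBP} and $z^{k+1}=\ON(z^k,x)$. By Remark~\ref{rem:proof}\ref{r3}, each converges to its unique fixed point, and $\underline w^*\le\lim_k z^k\le\overline w^*$.

Regarding part~\ref{q3}, we have $\mu_{\infty,[\eta]^{-1}}(W)\le\max_i(|W|\eta)_i/\eta_i\le\beta<1$.

Regarding part~\ref{q4}, let $\OT_\bx$, $\lambda$, and $\bz^*=\bz^*(\bx)$ be as in Theorem~\ref{thm:main} with $\alpha=\alpha^*$. The diagonal matrix
\begin{equation*}
D=[W]^+-\lceil W\rceil^{\mathrm{Mzl}}=\lfloor W\rfloor^{\mathrm{Mzl}}-[W]^-
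\end{equation*}
is nonnegative. At $\bw^*$, passing from~\eqref{eq:IBP} to~\eqref{eq:emb} adds $D(\overline w^*-\underline w^*)\ge0$ to the argument of $\sigma$ in the lower bound and subtracts it in the upper bound. Since $\sigma$ is nondecreasing and $\bw^*$ is fixed by~\eqref{eq:IBP}, we get $\OT_\bx(\bw^*)\sqsubseteq\bw^*$. Enlarging the second argument of $e$ cannot increase its value, so~\eqref{eq:key} gives
\begin{equation*}
e(\bz^*,\bw^*)\le e\big(\OT_\bx(\bz^*),\OT_\bx(\bw^*)\big)\le\lambda\,e(\bz^*,\bw^*).
\end{equation*}
Thus $\bz^*\sqsubseteq\bw^*$, and applying $\OY$ finishes the proof.
\end{proof}

\section{Conclusion}
The averaged map of the embedded network contracts the excess of one box over another. Because the excess determines both the weighted $\ell_\infty$ norm and the inclusion order, this one fact gives (i) well-posedness and convergence for the INN and its embedding, (ii) the inclusion function for the input-output map, and (iii) the comparison with IBP.

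\end{document}
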